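\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Thin}{\textnormal{\textsc{Thin}}}
\newcommand{\Deep}{\textnormal{\textsc{Deep}}}

\title{One spare unit per good suffices\\ for random-order trading in deep markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An intermediary trades with a known number of buyers and sellers, who have adversarial values and arrive in random order. For identical items, we give a posted-price mechanism that starts with one item and obtains a $1-O(1/\sqrt z)$ fraction of the optimal gain from trade, where $z$ is the unknown number of efficient trades. This rate is optimal; the previous guarantee for large $z$ was $1/17$. For $m$ goods, XOS buyers and single-item sellers, one initial unit of each good gives a constant ratio on every instance, and ratio $1-O(1/\sqrt z+(\ln m)/z)$ if an optimal allocation trades every good at least $z$ times.
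\end{abstract}

\section{Introduction}

Buyers and sellers visit an intermediary one at a time, in random order. The intermediary has no prior information about their values. It may buy from a seller and keep the item for a later buyer, but each trader leaves before the next one comes. The goal is to maximize the \emph{gain from trade}: the value of the buyers who are served minus the cost of the sellers who sell.

Koutsoupias and Lazos~\cite{KL} introduced this problem as a two-sided version of the secretary problem. They showed that an intermediary with no initial stock cannot be competitive, and that one free item yields ratio $1/1434$. With other parameters, their algorithm guarantees $1/17$ as the number $z$ of efficient trades tends to infinity.

The natural target for large $z$ is much higher. A seller of $k$ items who faces buyers in random order can obtain a $1-O(1/\sqrt k)$ fraction of the optimum, by a theorem of Kleinberg~\cite{Kle}. Koutsoupias and Lazos draw this comparison and identify two obstacles: the volume of trade has to be learned, and purchases can make the objective negative. The second is serious however large $z$ is. If $z$ sellers have cost $1$ and $z$ buyers have value $1+1/z$, then all their trades together gain $1$, which is exactly what one unsold item loses. A nearly optimal algorithm must therefore almost always finish with an empty shelf. Yet its shelf must almost never be empty before the end, because a single buyer who has not been seen may carry most of the optimum.

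They also describe a generalization to items that are not identical, which contains online weighted matching. There the same tension arises for every good, and the goods compete for the same buyers. We show that Kleinberg's rate is attainable for identical items, and that it persists for many goods when each of them is traded often enough.

\subsection{Our results}

We consider $m$ goods, sellers who own one unit of one good, and buyers with XOS valuations, a class that includes unit-demand and monotone submodular valuations. The intermediary starts with one unit of each good and knows the number of traders. The benchmark has the same initial stock, may use fractional allocations, and ignores the order of arrival.

Our guarantee depends on the \emph{depth} $z$ of the market, defined in Section~\ref{sec:model}. For identical items it is the number of efficient trades. In general it is at least $z$ if an optimal integral allocation moves $z$ or more units of every good from sellers to buyers. The main result (Theorem~\ref{thm:main}) is a single algorithm, which is not told $z$, with competitive ratio at least
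\[
 \max\left\{\frac1{52},\ 1-C\left(\frac1{\sqrt z}+\frac{\ln m}{z}\right)\right\}
\]
for an absolute constant $C$. The bound depends neither on the number of traders nor on the range of the values. It is $1-O(1/\sqrt z)$ for up to $e^{\sqrt z}$ goods. A simpler algorithm is $1/16$-competitive for all $m$ and $z$ (Theorem~\ref{thm:thin}).

For identical items, the model of~\cite{KL}, both algorithms are posted-price mechanisms that use only comparisons between values. A loss of order $1/\sqrt z$ is unavoidable, even against the offline optimum that must respect the order of arrival (Theorem~\ref{thm:lower}). The optimal ratio is thus $1-\Theta(1/\sqrt z)$. In particular cardinal algorithms, which were suggested in~\cite{KL} as a source of improvement, cannot improve this rate. The free item remains necessary in arbitrarily deep markets (Proposition~\ref{prop:empty}). For several goods and unit-demand buyers, our algorithms are truthful in expectation over their coins and the order of the earlier traders (Theorem~\ref{thm:truth}).

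The algorithm buys its own working stock. After a short observation it finds prices at which every good has many sellers and many buyers. At such prices, about $\sqrt z$ units can be bought at the start and sold at the end with an exponentially small risk of loss. The free units matter because they make the benchmark large enough to absorb this risk. In between, trades are proposed by a linear program on the traders seen so far. Costs and values may nearly cancel, so executing most proposals is not enough: we execute purchases and sales with \emph{exactly the same} probability, whoever the trader is.

The constant $C$ is large and we have not optimized it. We do not know whether the term $(\ln m)/z$ is needed, or what the best constant is for markets of small depth. We make no incentive claim for general XOS buyers and, as in~\cite{KL}, we do not require budget balance.

\section{Related Work}

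Myerson and Satterthwaite~\cite{MS} showed that efficiency in bilateral trade conflicts with incentives and budget balance. McAfee~\cite{McA} showed that an offline double auction need only give up one of the $z$ efficient trades. Segal-Halevi et al.~\cite{SHA} studied large offline markets with several goods. Feldman and Gonen~\cite{FG} obtained near-optimal gain from trade in large random-order markets in which traders can still be matched after they arrive.

When traders leave at once, the intermediary needs stock. Giannakopoulos et al.~\cite{GKL} studied this with known distributions and adversarial order, and Correa et al.~\cite{CCD} introduced prophet inequalities for trading. For values drawn from one known distribution, Chen et al.~\cite{CHWY} proved a tight factor of $2$ for the gain from trade. Cohen~\cite{Coh} obtained half of the optimal long-run gain with static prices in known stationary markets with XOS buyers. Azar et al.~\cite{ABLV} gave logarithmic ratios for adversarial bundle trading, with large inventories and resource augmentation.

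Apart from~\cite{KL}, the closest result is that of Aggarwal et al.~\cite{AGWZ}. For one good, known i.i.d.\ buying and selling prices, and initial stock $B_0$, they obtain ratio $1-O(\log B_0/\sqrt{B_0})$, and show that $1-\Omega(1/\sqrt{B_0})$ is the limit over all distributions. When buying and selling prices coincide, they need only one initial item and a large capacity. Their algorithm also relies on a nearly uniform stock level and a final clearance. Our theorem shows that depth can replace a large initial stock, with no prior and with many goods.

On the one-sided front, Kesselheim et al.\ gave optimal algorithms for random-order matching~\cite{KRTV13} and packing programs~\cite{KRTV14}, and Reiffenh\"auser~\cite{Rei} gave an optimal truthful mechanism for matching. We take from~\cite{KRTV13,KRTV14} the method of solving a program on the traders seen so far and giving the newcomer its share, and from~\cite{KRTV14} the use of VCG payments. Prescribing the law of an algorithm's state given the set of arrived elements is central to recent work on the matroid secretary problem, see~\cite{Sin,BDLSV}. Smirnov and Vershynin~\cite{SV25,SV26} confine a symmetric walk by starting it in a stationary distribution and discarding steps. Lemma~\ref{lem:gauge} adapts that idea to steps whose bias depends on the arrived set.

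\section{Model and Notation}\label{sec:model}

There are $m$ goods and a set $M$ of $N$ traders, who arrive in uniformly random order and reveal their values on arrival. A \emph{seller} owns one unit of one good and has a nonnegative cost. A \emph{buyer} has an XOS valuation on subsets of $[m]$, that is, a maximum of finitely many nonnegative additive functions. The algorithm knows $N$ and $m$, starts with one unit of each good, has unlimited storage, and can sell only what it holds. Leftover items have no value. The model of~\cite{KL} has $m=1$ and $N/2$ traders on each side.

A \emph{trade} is a vector $a\in\{-1,0,1\}^m$ recording what the trader receives. A buyer's trades are the indicator vectors of bundles. A seller of good $j$ with cost $s$ has the trades $0$ and $-e_j$, of values $0$ and $-s$. We write $v_i(a)$ for the value of trade $a$ to trader $i$. The gain from trade is the total value of the executed trades.

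A \emph{fractional allocation} $x$ on a set $S$ of traders gives each $i\in S$ a lottery $x_i$ over its trades. Let $v(x)$ be the expected total value and $\net(x)\in\mathbb R^m$ the expected sum of the trades. Define
\[
 \opt(S)=\max\{v(x):\net(x)\le\one\},\qquad \opt=\opt(M).
\]
An algorithm is \emph{$\alpha$-competitive} on an instance if its expected gain is at least $\alpha\cdot\opt$. The \emph{sequential optimum} is the best gain achievable by an intermediary that knows the whole sequence in advance. It never exceeds $\opt$.

For prices $c\in\mathbb R^m_{\ge0}$, the \emph{adjusted value} of a trade is $v_i^c(a)=v_i(a)-\langle c,a\rangle$. Let
\[
 F_c(S,\beta)=\max\{v^c(x): x\text{ is a fractional allocation on }S,\ \|\net(x)\|_\infty\le\beta\}.
\]
Surplus purchases can be cancelled without loss, so $\opt(S)$ is attained with $0\le\net(x)\le\one$, and $\opt(S)=F_0(S,1)$. Mixing with the null allocation gives
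\begin{equation}\label{eq:scale}
 F_c(S,\lambda\beta)\ge\lambda F_c(S,\beta)\ge0\qquad(0\le\lambda\le1).
\end{equation}

\paragraph{Depth.}
A bundle $T$ is \emph{acceptable} to buyer $i$ at prices $c$ if $v_i(T')\ge\sum_{j\in T'}c_j$ for all $T'\subseteq T$. The \emph{demand} $D(S,c)$ is the largest $\beta$ for which the buyers in $S$ can be given lotteries over acceptable bundles that use at least $\beta$ units of every good in expectation. It increases with $S$ and decreases with $c$. Prices $c$ are \emph{$r$-liquid} for $S$ if $D(S,c)\ge r$ and every good $j$ has at least $r$ sellers in $S$ of cost at most $c_j$. The \emph{depth} of $S$ is the largest integer $r\ge0$ for which $r$-liquid prices exist.

For $m=1$, this is the largest $r$ such that the $r$-th highest buyer value is at least the $r$-th lowest cost. For general $m$, suppose that an optimal integral allocation moves at least $z$ units of every good from sellers to buyers. Let $c_j$ be the highest cost of a seller who sells good $j$. If buyer $i$ receives $T$, take an additive $w\le v_i$ with $w(T)=v_i(T)$. Then $w_j\ge c_j$ for $j\in T$, since otherwise cancelling this unit on both sides would increase the gain. So $T$ is acceptable, and the depth is at least $z$.

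Subsets of acceptable bundles are acceptable, so excess units can be removed from the lotteries. Hence
\begin{equation}\label{eq:demand}
 D(S,c)\ge\beta\ \Longrightarrow\ \text{some $x$ on the buyers of $S$ has }\net(x)=\beta\one\text{ and }v(x)\ge\beta\|c\|_1 .
\end{equation}
In particular, $\|c\|_1\le\opt(S)$ whenever $D(S,c)\ge1$.

\paragraph{Conventions.}
An algorithm may increase $N$ by inserting, at uniformly random positions, dummy traders whose only trade is $0$. This changes neither $\opt$ nor the depth. Ties are broken using independent random labels attached to the traders, on which we condition throughout. Thus a solution computed for a set of traders does not depend on the order in which they came.

\section{Trading at Equal Rates}

Our algorithms work in \emph{phases}, each a stretch of consecutive arrivals. Within a phase, let $i_t$ be the $t$-th trader and $S_t=\{i_1,\dots,i_t\}$. A \emph{plan} assigns a fractional allocation $x^S$ to each set $S$. At step $t$ the algorithm draws a \emph{proposal} $a_t$ from the lottery $x^{S_t}_{i_t}$, and then executes some of its coordinates. We use two properties of the random order. Both also hold conditionally on everything that preceded the phase.
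\begin{itemize}
\item[(R1)] Given $S_t$, the trader $i_t$ is uniform in $S_t$. In particular $\E[a_t\mid S_t]=\net(x^{S_t})/t$.
\item[(R2)] Given $S_{t-1}$, the order, proposals and coins of the first $t-1$ steps are independent of $(i_t,a_t)$.
\end{itemize}
Step $t$ has \emph{rate} $q_t$ if, given $(S_{t-1},i_t,a_t)$, each nonzero coordinate of $a_t$ is executed with probability exactly $q_t$. Different coordinates may be correlated.

\begin{lemma}\label{lem:rate}
If step $t$ has rate $q_t$, then for any prices $c$ the trade executed at that step has expected adjusted value at least $q_t\,\E[v^c(x^{S_t})]/t$.
\end{lemma}
\begin{proof}
Condition on $(S_{t-1},i_t,a_t)$. For a seller the expected adjusted value is $q_tv^c_{i_t}(a_t)$. For a buyer with proposed bundle $T$, take an additive $w\le v_{i_t}$ with $w(T)=v_{i_t}(T)$. A subset $T'\subseteq T$ has adjusted value at least $\sum_{j\in T'}(w_j-c_j)$, so the expectation is at least $q_tv^c_{i_t}(a_t)$. Now average using (R1).
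\end{proof}

The following \emph{gauge rule} of width $K>1$ achieves a fixed rate with bounded stock. Put $\kappa=\min\{1,K-1\}$ and $g(y)=\min\{y,K-y,\kappa\}$. Each good $j$ has a real number $y_j$, its gauge, initially uniform in $(0,K)$. At step $t$, let $\mu_t=\net(x^{S_t})/t$ and do the following for every $j$.
\begin{enumerate}
\item If $y_j-a_{t,j}\in[0,K]$, execute coordinate $j$ and set $y_j\leftarrow y_j-a_{t,j}$.
\item In any case, then set $y_j\leftarrow y_j+\mu_{t,j}\,g(y_j)$.
\end{enumerate}
The second update moves no items. Its purpose is to remove what the gauge has learned about the arrived set.

\begin{lemma}\label{lem:gauge}
Under the gauge rule every step has rate $1-1/K$. After any $t$ steps, the net number of units sold of each good is smaller in absolute value than $K+\kappa\sum_{s\le t}\|\mu_s\|_\infty$.
\end{lemma}
\begin{proof}
Fix a good and omit its index. We show by induction that after step $t$ the gauge is uniform on $[0,K]$ given $S_t$. By the induction hypothesis and (R2), before step $t$ it is uniform and independent of $(S_{t-1},i_t,a_t)$. A proposal $\pm1$ is therefore executed with probability $(K-1)/K$.

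Fix $u\in[0,K]$. If $a_t=1$, the gauge values that the first update moves from above $u$ to at most $u$ form the set $(u,u+1]\cap[1,K]$, of length $g(u)$. If $a_t=-1$, those that move in the opposite direction form $(u-1,u]\cap[0,K-1]$, also of length $g(u)$. By (R1), after the first update
\[
 K\cdot\Pr[y\le u\mid S_t]=u+\E[a_t\mid S_t]\,g(u)=u+\mu_t\,g(u).
\]
The second update thus applies to $y$ its own continuous distribution function, multiplied by $K$. The result is uniform on $[0,K]$.

The net number of units sold equals the initial gauge, minus the current gauge, plus the changes made by the second updates. The first difference has absolute value less than $K$, and the change at step $s$ has absolute value at most $\kappa|\mu_s|$.
\end{proof}

We next need to know that a sample contains its share of the optimum. Restricting an optimal allocation to the sample does not show this, since the restriction can be far from balanced. We repair it with the gauge rule.

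\begin{lemma}\label{lem:sample}
Let $x$ be a fractional allocation on $M$ with $\|\net(x)\|_\infty\le1$ and $v^c(x)\ge0$. Let $S$ be a uniformly random set of $t$ traders. Then, for every $\beta>0$,
\[
 \E[F_c(S,1)]\ge\frac13\cdot\frac tN\,v^c(x)
 \qquad\text{and}\qquad
 \E[F_c(S,\beta)]\ge\Bigl(1-\frac2\beta\Bigr)\frac tN\,v^c(x).
\]
\end{lemma}
\begin{proof}
Draw $t$ traders uniformly \emph{with} replacement, and for each draw take an independent proposal from that trader's lottery in $x$. Apply the gauge rule of width $K$ with $\mu_s=\net(x)/N$. Each proposal has mean $\mu_s$ and is independent of the past, so the proofs of Lemmas~\ref{lem:rate} and~\ref{lem:gauge} apply without any conditioning on sets. The executed trades have expected total adjusted value at least $(1-1/K)\,t\,v^c(x)/N$. Their sum is an integer vector whose entries are smaller than $K+\kappa$ in absolute value.

Let $S$ be uniform among the sets of size $t$ that contain all drawn traders. By symmetry $S$ is a uniformly random set, and given $S$ each of its members is drawn once in expectation. For $i\in S$, let $x'_i(a)$ be the expected number, given $S$, of draws at which $i$ is drawn and the executed trade is $a$. These numbers sum to one over $a$, so $x'$ is a fractional allocation on $S$. Its adjusted value and net vector are the conditional expectations of those of the executed trades.

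For the first inequality take $K=3/2$. Then $K+\kappa=2$, so integrality gives $\|\net(x')\|_\infty\le1$. The second inequality is trivial for $\beta\le2$. For $\beta>2$ take $K=\beta-1$, and note that $K+\kappa\le\beta$ and $1/K\le2/\beta$.
\end{proof}

These lemmas already give a constant ratio. The algorithm \Thin{} treats the whole sequence as one phase. Its plan $x^S$ is an optimal solution of $F_0(S,2|S|/N)$, and it uses the gauge rule of width $4/3$.

\begin{theorem}\label{thm:thin}
For XOS buyers and single-item sellers, \Thin{} is feasible with one initial unit of each good and is $1/16$-competitive.
\end{theorem}
\begin{proof}
We have $\|\mu_t\|_\infty\le2/N$. By Lemma~\ref{lem:gauge}, the net sales of each good stay below $4/3+2/3=2$, so they never exceed $1$. The rate is $1/4$. By Lemma~\ref{lem:rate}, \eqref{eq:scale} and Lemma~\ref{lem:sample}, the expected gain is at least
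\[
 \frac14\sum_{t=1}^N\frac1t\min\Bigl\{1,\frac{2t}N\Bigr\}\frac t{3N}\,\opt
 \ \ge\ \frac{\opt}{12}\int_0^1\min\{1,2u\}\,du=\frac{\opt}{16}.\qedhere
\]
\end{proof}

\section{Gain from Trade in Deep Markets}

We begin with two limits on what depth can provide. The first extends the impossibility result of~\cite{KL} to deep markets.

\begin{proposition}\label{prop:empty}
Suppose that $m=1$ and that neither the algorithm nor the benchmark has an initial item. For every algorithm, integer $z\ge1$ and $\eta>0$, there is an instance of depth at least $z$ and positive optimum on which the expected gain is at most $\eta$ times the optimum.
\end{proposition}
\begin{proof}
Fix $n\ge\max\{z,2z/\eta\}$ and a small $\delta>0$. For $z\le k\le n$, let instance $I_k$ have $n$ sellers of cost $1$, $k$ buyers of value $1+\delta$, and $n-k$ buyers of value $0$. Its depth is $k$ and its optimum is $k\delta$. We may assume that the expected gain is nonnegative on each $I_k$. An item that is bought and does not reach a buyer of positive value loses $1$, so on each $I_k$ this happens with probability at most $n\delta$.

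Consider a prefix of an arrival sequence of $I_n$ that contains $k\ge z$ buyers. Instance $I_k$ starts with the same values with probability at least $1/(2n)!$, and then no buyer of positive value remains. So the algorithm holds an item after this prefix with probability at most $n\delta(2n)!$. Its expected gain on $I_n$ is therefore at most $\delta(z+n^2\delta(2n)!)$, which is at most $\eta n\delta$ for small $\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for every sufficiently large $z$, some instance with identical items, $z$ buyers, $z$ sellers and depth $z$ has the following property. Every online algorithm that starts with one item obtains in expectation at most a $1-c_0/\sqrt z$ fraction of the expected sequential optimum.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor\sqrt z\rfloor$. All sellers have cost $0$. There are $z-\ell$ high buyers of value $2$ and $\ell$ low buyers of value $1$. Among the first $\lfloor2zu\rfloor$ arrivals, let $\ell X(u)$ be the number of sellers minus the number of high buyers, and let $\ell Y(u)$ be the number of low buyers. With $\eta=1/52$, define the events
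\begin{align*}
 H&:\quad |X(u)-2u|\le\eta\ \text{ and }\ |Y(u)-u|\le\eta\ \text{ on }[0,1/2],\\
 H_1&:\quad X(u)\ge1-2\eta\ \text{ on }[1/2,1],\\
 H_2&:\quad |X(u)-(3-4u)|\le2\eta\ \text{ on }[1/2,3/4].
\end{align*}
As $z\to\infty$, $Y(u)\to u$ uniformly in probability. By the invariance principle for sampling without replacement~\cite[Theorem 24.1]{Bil}, $X(u)-u$ converges to $\sqrt2$ times a Brownian bridge. A bridge has positive probability of staying near any given continuous path with the same endpoints, so $\Pr[H]$ is bounded away from zero. Given any first half in $H$, the second half is again in random order and leads from $X(1/2)\in[1-\eta,1+\eta]$ to $X(1)=1$. By the same principle, $H_1$ and $H_2$ each have conditional probability at least some constant $p>0$.

Call the sequential optimum minus the algorithm's gain the \emph{regret}. It is always nonnegative. Fix a first half in $H$ and the algorithm's actions on it, and let $\lambda$ be the number of low buyers served in that half.

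On $H_1$ we have $X-Y\ge-2\eta$ throughout. Buying from everyone and serving greedily then misses at most $2\eta\ell$ buyers. The algorithm has already missed at least $(1/2-\eta)\ell-\lambda$ low buyers, so the regret is at least $(1/2-5\eta)\ell-\lambda$.

On $H_2$, let $P$ be the number of sellers in the first three quarters, and let $Q$ be the sequential optimum of the last quarter started without stock. The algorithm gains at most $2(P+1)-\lambda+Q$. Buying from everyone and greedily serving only high buyers leaves at most $4\eta\ell$ of the $P$ items unsold after three quarters. So the sequential optimum is at least $2(P-4\eta\ell)+Q$, and the regret is at least $\lambda-8\eta\ell-2$.

The two bounds sum to $\ell/4-2$. The expected regret is therefore at least $\Pr[H]\,p\,(\ell/8-1)=\Omega(\sqrt z)$, while the sequential optimum is at most $2z$.
\end{proof}

We turn to the algorithm. We use the following Chernoff bounds for a sum $X$ of values in $[0,1]$ that are independent or sampled without replacement~\cite{Hoe}:
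\begin{equation}\label{eq:chernoff}
 \Pr[X<b]\le e^{-b/4}\ \text{ if }\E X\ge2b,\qquad
 \Pr[X\ge b]\le e^{-b/6}\ \text{ if }\E X\le b/2 .
\end{equation}
Demand obeys similar bounds.

\begin{lemma}\label{lem:conc}
Fix prices $c$ and let $S$ be a uniformly random set of $\tau N$ traders. If $\tau D(M,c)\ge2b$, then $\Pr[D(S,c)<b]\le me^{-b/4}$. If $\tau D(M,c)\le b/2$, then $\Pr[D(S,c)\ge b]\le e^{-b/6}$.
\end{lemma}
\begin{proof}
For the first bound, restrict the lotteries attaining $D(M,c)$ to $S$ and apply~\eqref{eq:chernoff} to each good. For the second, the minimax theorem gives $D(S,c)=\min_\pi\sum_{i\in S}h_i(\pi)$. Here $\pi$ ranges over probability vectors on the goods, and $h_i(\pi)\in[0,1]$ is the largest $\pi$-weight of a bundle acceptable to $i$, or zero if $i$ is not a buyer. Fix the minimizer for $M$ and apply~\eqref{eq:chernoff} to $\sum_{i\in S}h_i(\pi)$.
\end{proof}

\subsection{Trading when liquid prices are known}

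For an integer $K\ge16$, let
\[
 r_K=\lceil100(K+\ln m)\rceil .
\]
The procedure $\Deep(c,K)$ is meant for markets in which $c$ is $r_KK$-liquid. Write $r=r_K$. If necessary, it first adds dummies so that $L=N/K$ is an integer and $L\ge r$. It then runs four phases and ignores the last $L$ traders.

\begin{enumerate}
\item \textbf{Stock up} ($L$ steps). Buy from each seller of good $j$ with cost at most $c_j$ until $3K$ units of $j$ are held. If some good falls short by the end of the phase, stop trading altogether.

\item \textbf{Trade} ($N-5L$ steps). At step $t$ of the phase, let $x^{S_t}$ be an optimal solution of $F_c(S_t,\beta_t)$, where $\beta_t=K\sqrt{t/N}$. Use the gauge rule of width $K$.

\item \textbf{Top up} ($L$ steps). Proceed as in phase 1, with a target of $6K$ units of each good.

\item \textbf{Clear} ($2L$ steps). Let $\rho=r/(4L)$. Only observe the first $L$ traders. At step $t>L$, let $x^{S_t}$ maximize $v(x)$ subject to $\net(x)\le\rho t\one$, with all sellers given the null trade. Each good $j$ has a counter, initially zero. Deliver $j$ if it is proposed and its counter is below $6K$. Then increase the counter by one if $j$ was proposed. If it was not, increase the counter with probability $(\rho-\mu_{t,j})/(1-\mu_{t,j})$, where $\mu_t=\net(x^{S_t})/t$.
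\end{enumerate}

In phase 2 we have $\sum_t\beta_t/t\le2K$. By Lemma~\ref{lem:gauge}, each stock level stays strictly between $0$ and $6K$. Phase 4 delivers at most $6K$ units of each good. Hence the procedure is feasible. Phase 3 and the extra counter increments ensure that all goods are cleared at the same rate.

\begin{lemma}\label{lem:deep}
On every market, the expected gain of $\Deep(c,K)$ is at least $-6K\|c\|_1$. If $c$ is $r_KK$-liquid for the market, it is at least $(1-11/K)\,\opt$.
\end{lemma}
\begin{proof}
The decisions in phases 2 and 4 depend only on the traders and coins of the respective phase. We may therefore define them even on runs that have stopped. Let $A$ be the total adjusted value of the trades so defined in phase 2, and let $W\ge0$ be the total unadjusted value of those in phase 4. Let $J_1$ be the indicator that phase 1 succeeds, and $J_3$ the indicator that phases 1 and 3 both succeed.

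Purchases in phases 1 and 3 have nonnegative adjusted value. Before phase 4 the stock of each good is at most $6K$, so its net sales are at least $1-6K$. On every run, therefore,
\begin{equation}\label{eq:account}
 \text{gain}\ \ge\ AJ_1+WJ_3-(6K-1)\|c\|_1 .
\end{equation}
Conditionally on phase 1, the expectation of $A$ is nonnegative, by Lemmas~\ref{lem:rate} and~\ref{lem:gauge} and because $F_c\ge0$. This proves the first claim.

Now let $c$ be $rK$-liquid, so that $\|c\|_1\le\opt$ by~\eqref{eq:demand}. Put $\delta=e^{-3K}$. The choice of $r$ gives $me^{-r/8}\le\delta$ and $e^{-r/32}\le\delta$.

\emph{Trading.} Take an optimal allocation $x^*$ with $0\le\net(x^*)\le\one$, and let $V=v^c(x^*)$. Then $V\ge\opt-\|c\|_1\ge0$. In phase 2, $S_t$ is a uniformly random set of size $t$. Lemmas~\ref{lem:rate}--\ref{lem:sample} and the bound $\sum_{t\le N}t^{-1/2}\le2\sqrt N$ give
\[
 \E A\ge\Bigl(1-\frac1K\Bigr)\sum_{t=1}^{N-5L}\Bigl(1-\frac2{\beta_t}\Bigr)\frac VN
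 \ge\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac5K-\frac4K\Bigr)V
 \ge\Bigl(1-\frac{10}K\Bigr)V .
\]

\emph{Clearing.} Given $S_t$, each counter increases at step $t>L$ with probability exactly $\rho$. By induction and (R2), its value before step $t$ has law $\Bin(t-L-1,\rho)$ and is independent of $(S_{t-1},i_t,a_t)$. Step $t$ thus has rate $q_t=\Pr[\Bin(t-L-1,\rho)<6K]$. Since $L\rho=r/4$ and $r/8\ge6K$, \eqref{eq:chernoff} gives
\[
 \sum_{t=L+1}^{2L}\rho q_t=\E\min\{6K,\Bin(L,\rho)\}\ge6K(1-\delta).
\]
By Lemma~\ref{lem:conc}, $D(S_L,c)\ge r/2$ with probability at least $1-\delta$. In that case \eqref{eq:demand} gives $v(x^{S_t})\ge\rho t\|c\|_1$ for all $L<t\le2L$, because $\rho t\le r/2$. Lemma~\ref{lem:rate} with zero prices now yields
\[
 \E W\ge6K(1-\delta)^2\|c\|_1\ge6K\|c\|_1-12K\delta\,\opt .
\]

\emph{Failed purchases.} In each of phases 1 and 3, the expected number of sellers of good $j$ with cost at most $c_j$ is at least $r$. With probability at least $1-\delta$, every good has at least $r/2\ge6K$ of them. Thus $\Pr[J_1=0]\le\delta$ and $\Pr[J_3=0]\le2\delta$. By~\eqref{eq:scale}, on every run
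\[
 A\le F_0(M,3K)+3K\|c\|_1\le6K\,\opt,\qquad W\le F_0(M,6K)\le6K\,\opt .
\]
Hence $\E[AJ_1+WJ_3]\ge\E A+\E W-18K\delta\,\opt$. Substituting in~\eqref{eq:account}, the expected gain is at least
\[
 \Bigl(1-\frac{10}K\Bigr)V+\|c\|_1-30K\delta\,\opt\ \ge\ \Bigl(1-\frac{11}K\Bigr)\opt .\qedhere
\]
\end{proof}

\subsection{Learning the depth and the prices}

The main algorithm adds dummies so that $N\ge16$ is a power of two. It starts by observing traders without trading.
\begin{enumerate}
\item For $K=N,N/2,\dots,16$ in turn, wait until $N/K$ traders have arrived, and test whether they form a market of depth at least $16r_K$.
\item At the first test that passes, let $\hat c_j$ be the $4r_K$-th lowest cost observed for good $j$. Run $\Deep(\hat c,K)$ on the remaining traders.
\item If no test passes, run \Thin{} on the remaining traders.
\end{enumerate}
Let $M_K$ be the set of the last $N-N/K$ traders. We regard the test at $K$ as defined on every sequence, whether or not the algorithm reaches it. It \emph{misleads} if it passes but its prices $\hat c$ are not $r_KK$-liquid for $M_K$.

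\begin{lemma}\label{lem:learn}
On every market, the test at $K$ misleads with probability at most $e^{-3K}$. If the depth of $M$ is at least $32r_KK$, it passes with probability at least $1-e^{-3K}$.
\end{lemma}
\begin{proof}
Write $r=r_K$ and $S=M\setminus M_K$. Fixed prices that are $32rK$-liquid for $M$ are $16r$-liquid for $S$, except with probability $2me^{-4r}\le e^{-3K}$, by~\eqref{eq:chernoff} and Lemma~\ref{lem:conc}. This is the second claim.

If some good has fewer than $8rK$ sellers in $M$, the test passes with probability at most $e^{-16r/6}$, and the first claim follows. Otherwise let $c^+_j$ be the $8rK$-th lowest cost of good $j$ in $M$. These prices are not random. By~\eqref{eq:chernoff} and Lemma~\ref{lem:conc}, the following all hold except with probability $4me^{-2r/3}\le e^{-3K}$.
\begin{itemize}
\item[(a)] For each good, $S$ contains fewer than $4r$ of its $2rK$ cheapest sellers.
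\item[(b)] For each good, $S$ contains at least $4r$ and fewer than $16r$ of its $8rK$ cheapest sellers.
\item[(c)] If $D(M,c^+)<8rK$, then $D(S,c^+)<16r$. Otherwise $D(M_K,c^+)\ge rK$.
\end{itemize}
Assume (a)--(c), and suppose that the test passes, with prices $c$ that are $16r$-liquid for $S$. By (b), $\hat c\le c^+\le c$. So $D(S,c^+)\ge16r$, and (c) gives $D(M_K,\hat c)\ge D(M_K,c^+)\ge rK$. By (a), the $2rK$ cheapest sellers of good $j$ all have cost at most $\hat c_j$, and at least $2rK-4r\ge rK$ of them belong to $M_K$. Thus $\hat c$ is $rK$-liquid for $M_K$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For $m$ goods, XOS buyers and single-item sellers, the main algorithm, started with one unit of each good, is $1/52$-competitive on every instance. On instances of depth $z\ge1$, its competitive ratio is also at least
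\[
 1-C\left(\frac1{\sqrt z}+\frac{\ln m}z\right).
\]
\end{theorem}
\begin{proof}
Given the observed prefix, the remaining traders arrive in uniformly random order. Let $G$ be the expected gain given that prefix. If a test passes, then $\hat c$ is at most a price vector that is liquid for the sample, so $\|\hat c\|_1\le\opt$ by~\eqref{eq:demand}. Lemma~\ref{lem:deep} and Theorem~\ref{thm:thin} give three cases.
\begin{itemize}
\item If the first test to pass is at $K$ and does not mislead, then $G\ge(1-11/K)\,\opt(M_K)$.
\item If it is at $K$ and misleads, then $G\ge-6K\,\opt\ge\opt-7K\,\opt$.
\item If no test passes, then $G\ge\opt(M_{16})/16$.
\end{itemize}
We always have $M_K\supseteq M_{16}$ and $1-11/K\ge1/16$. Lemma~\ref{lem:sample} gives $\E[\opt(M_{16})]\ge\frac5{16}\opt$. By Lemma~\ref{lem:learn},
\[
 \E G\ge\Bigl(\frac5{256}-\sum_{K\ge16}7Ke^{-3K}\Bigr)\opt\ge\frac{\opt}{52}.
\]

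For the second bound, let $k\ge16$ be the largest power of two with $32r_kk\le z$. If there is none, then $z=O(1+\ln m)$ and the bound is trivial for large $C$. Since $z\le N$, the number $k$ divides $N$ and $N/k\ge r_k$.

We first show that the observed traders can be spared. Fix prices $c$ that are $z$-liquid for $M$, and imagine running $\Deep(c,k)$ on all of $M$. It needs no dummies, and it produces a feasible allocation on the first $N-N/k$ traders. That set has the same law as $M_k$. So Lemma~\ref{lem:deep} implies
\[
 \E[\opt(M_k)]\ge(1-11/k)\,\opt .
\]
Except with probability $e^{-3k}$, the first test to pass has $K\ge k$, and then $M_K\supseteq M_k$. In the exceptional case we still have $G\ge-6k\,\opt$. Therefore
\[
 \E G\ge\Bigl(\bigl(1-\tfrac{11}k\bigr)^2-7ke^{-3k}-\sum_{K\ge k}7Ke^{-3K}\Bigr)\opt\ge\Bigl(1-\frac{23}k\Bigr)\opt .
\]
By the maximality of $k$ we have $z<64k\,r_{2k}=O(k^2+k\ln m)$. It follows that $1/k=O(1/\sqrt z+(\ln m)/z)$.
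\end{proof}

\section{Truthfulness}

We now treat values and costs as private. Whether a trader is a buyer or a seller, and which good a seller owns, is public. A buyer is \emph{unit-demand} if its value for a bundle is that of its best single good. When all buyers are unit-demand, we restrict their trades to at most one good. This changes neither $\opt$ nor the optimal value in the clearing phase, and all the proofs above go through unchanged.

\begin{theorem}\label{thm:truth}
The following hold for both \Thin{} and the main algorithm.
\begin{enumerate}
\item For identical items, the algorithm can be implemented by randomized posted prices, where each trader reveals its value after the offer, as in~\cite{KL}. It uses values only through comparisons.
\item For unit-demand buyers, there are payments under which a truthful report maximizes each trader's expected utility and makes it nonnegative. The expectation is over the coins and the order of the earlier traders in the trader's own phase, which the trader is assumed not to observe.
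\end{enumerate}
\end{theorem}
\begin{proof}
Traders who are only observed or ignored neither trade nor pay, and the purchasing phases already use posted prices. In every other step, $x^{S_t}$ maximizes $v^c(x)$ over a set that does not depend on the reports. Here $c=0$ in \Thin{} and in the clearing phase.

For the first part, fix the history. Comparing the optimal solutions for two values of the newcomer shows that the probability of a nonzero proposal is nondecreasing in a buyer's value and nonincreasing in a seller's cost. Draw a uniform $U\in[0,1]$ in advance, and make the proposal nonzero when this probability exceeds $U$. This is a threshold rule, and a trader exactly at the threshold is indifferent. Whether a nonzero proposal is executed depends only on the trader's role and the current gauge or counter. We post the threshold as a price if the proposal would be executed, and make no offer otherwise. With one good, each program is solved by moving a common threshold through the sorted values. The depth tests and the choice of $\hat c$ also need only the sorted order.

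For the second part, let $\Phi$ be the optimal value of the current program when the newcomer's trade is fixed to zero. Charge the newcomer $\langle c,a\rangle$ for its executed trade $a$, plus
\[
 q_t\Bigl(\Phi-\sum_{i\in S_{t-1}}v_i^c(x_i^{S_t})\Bigr).
\]
A proposal involves at most one good, so it is executed entirely or not at all. Its probability of execution is $q_t$ whatever the newcomer reports, because the law of the gauge or counter is fixed before the report. The expected utility is therefore $q_t(v^c(x^{S_t})-\Phi)$, evaluated with the newcomer's true valuation. A truthful report makes the algorithm maximize this expression. The maximum is nonnegative, since the solution attaining $\Phi$ is feasible.
\end{proof}

\end{document}
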